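# Learning the Eigenfunctions: Over-Parameterized Gradient Flow Learns Every Gaussian Multi-Index Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parameterized gradient flow can learn the eigenvalues of a kernel whose eigenfunctions are fixed. We show that it can learn the eigenfunctions as well. We place a trainable $d\times d$ matrix inside a polynomial kernel and train it together with the coefficients by plain gradient flow on the empirical square loss. For Gaussian inputs and every target that depends on a bounded number of unknown directions, the flow reaches any prescribed accuracy from $\tilde O(d^{k+1})$ samples. Here $k$ is the leap complexity of the target. The exponent depends on neither the degree of the target nor the number of directions, whereas in any fixed eigenbasis it is at least the degree. The method uses no penalty, staged training or fresh batches, and its stopping time depends only on $n$ and $d$. In the sequence model, $\tilde O(d)$ samples suffice when $k=1$.

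## 1 Introduction

In the neural tangent kernel regime, a wide network behaves like regression with a fixed kernel. This regime is well understood, and so is its weakness in high dimension. With far fewer than $d^{p+1}$ samples, a rotation-invariant kernel does no better than a polynomial of degree $p$ (Ghorbani et al., 2021). This is so even if the target depends on a single direction.

Li and Lin (2024) proposed to go beyond this regime by making the kernel trainable. They showed that gradient flow on an over-parameterized sequence model adapts the eigenvalues to the signal. They left two problems open: to analyze the coupled dynamics on actual samples, and to learn the eigenfunctions. Li and Lin (2025a) treated samples with a fixed eigenbasis. Li and Lin (2025b) studied learnable directions for single- and multi-index targets, but only in the sequence model.

Multi-index targets $f^*(x)=g(x_U)$, with $U$ an unknown low-dimensional subspace, are also the main test case in the theory of feature learning. Gradient training is expected to find $U$ in stages, at a cost governed by the *leap complexity* of the link $g$ (Abbe et al., 2023). The proofs we know of restrict the link, train the layers separately, or work with the population loss. A general link produces degenerate saddle points, and it is hard to follow the trajectory from one to the next.

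In this work, we prove that simultaneous training of an adaptive kernel on a single finite sample learns every link, with a sample exponent controlled by the leap. The proof does not need to know which saddles are visited.

### 1.1 Our contributions

**Limitations of a fixed eigenbasis.** No orthonormal basis chosen in advance breaks the degree barrier, even with oracle eigenvalues (Proposition 2.1).

**A guarantee for every link.** With $\tilde O(d^{q+1})$ samples, the flow learns the part of the target that is reachable by leaps of size at most $q$ (Theorem 3.1). No genericity or non-degeneracy condition is imposed. In the sequence model, $\tilde O(d)$ samples suffice for $q=1$ (Theorem 3.2).

**Learning the eigenfunctions.** The trained kernel becomes equivalent to an oracle kernel that knows $U$. The flow also yields a basis whose ideal risk is the low-dimensional nonparametric rate plus $\tilde O(d/n)$, once $n\ge d^3$ (Proposition 3.3).

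### 1.2 Notations

Asymptotic statements refer to $d\to\infty$. We write $a\lesssim b$ if $a\le Cb$, where constants $C,c>0$ do not depend on $d$ or $n$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ is the Frobenius norm. We write $P_V$ for the projection onto a subspace $V$, $\partial_v$ for the derivative along $v$, and $x_v=v^\top x$. The empirical mean is $P_n$, and $h_\ell$ is the normalized Hermite polynomial of degree $\ell$.

## 2 Limitations of a Fixed Eigenbasis

We observe $n$ independent copies of $(x,y)$ with $x\sim N(0,I_d)$. Let $U\subset\mathbb R^d$ be a subspace of dimension $r$. Write $x=(x_U,x_\perp)$ in an orthonormal basis adapted to $U$.

**Assumption 1.** The pair $(x_U,y)$ is independent of $x_\perp$, its law does not depend on $d$, and $\mathbb Ey^8<\infty$.

The regression function is $f^*(x)=g(x_U)$. Let $g_p$ be the $L^2$ projection of $g$ onto polynomials of degree at most $p$.

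The *ideal risk* of an orthonormal basis $(e_j)$ of $L^2$ is
$$\mathcal I_n(f^*;(e_j))=\sum_j\min\{\langle f^*,e_j\rangle^2,\,1/n\}.$$
It is the benchmark that eigenvalue learning approaches in Li and Lin (2024). It is also a lower bound for such methods. Indeed, suppose $z_j\sim N(\theta_j,1/n)$ and $\hat\theta_j$ lies between $0$ and $z_j$, as it does in their flows at every depth and time. If $\theta_j\ge0$, the event $z_j\le\theta_j-n^{-1/2}$ forces $|\hat\theta_j-\theta_j|\ge\min\{\theta_j,n^{-1/2}\}$. The case $\theta_j<0$ is symmetric, so the risk is at least $0.15\,\mathcal I_n$.

**Proposition 2.1.** Fix $g$ and $p$, and let $n=o(d^{p+1})$. For each $d$, let $(e_j)$ be any orthonormal basis. If the orthonormal frame spanning $U$ is uniformly random, then
$$\mathcal I_n(f^*;(e_j))\ge\|g-g_p\|_{L^2}^2-o_{\mathbb P}(1).$$

Thus a fixed basis pays for the degree of $g$. We now define the quantity that will replace the degree.

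Fix an integer $L\ge1$. For a subspace $V\subset\mathbb R^r$, expand $g_L$ in Hermite products in a basis adapted to $V$. Let $\mathcal P_{V,q}g_L$ be the sum of the terms whose degree in $V^\perp$ lies between $1$ and $q$. Set
$$V_0=\{0\},\qquad V_{j+1}=V_j+\operatorname{span}\{\nabla\mathcal P_{V_j,q}g_L(u):u\in\mathbb R^r\},\qquad U_q=V_r.$$
So $U_q$ consists of the directions reachable by leaps of size at most $q$. The *leap* of $g_L$ is the least $q$ with $U_q=\mathbb R^r$. This is the rotation-invariant leap complexity of Abbe et al. (2023); see also Bietti et al. (2023).

The chain $(V_j)$ does not depend on $L$ once $L$ is large. In particular, if $g$ depends on all $r$ directions, the leap is finite and constant for large $L$.

**Example 2.1 (Leap versus degree).** The staircase $u_1+u_1u_2+\dots+u_1\cdots u_r$ has leap $1$ and degree $r$. The link $h_2(u_1)+h_{10}(u_1)h_2(u_2)$ has leap $2$ and degree $12$. The link $\max(u_1,0)$ has leap $1$ and is not a polynomial.

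## 3 Adapting the Eigenfunctions by Over-Parameterization

### 3.1 Over-parameterized gradient flow

Consider the kernel
$$K(z,z')=\sum_{\ell=0}^L\frac{(z^\top z')^\ell}{\ell!}.$$
Its RKHS $\mathcal H$ consists of the polynomials of degree at most $L$ on $\mathbb R^d$, with orthonormal basis $z^m/\sqrt{m!}$. For polynomials, $\|\cdot\|$ denotes the norm of $\mathcal H$. We parameterize
$$f(x)=F(Ax),\qquad F\in\mathcal H,\quad A\in\mathbb R^{d\times d}.$$
The matrix $A$ selects the kernel $K(Ax,Ax')$, and $F$ holds the coefficients. With $\mathcal L_n=\frac12P_n(y-f)^2$, we train both by
$$\dot A=-\nabla_A\mathcal L_n,\qquad \dot F=-\nabla_F\mathcal L_n,\qquad A_0=d^{-1/2}I,\qquad F_0=0.\tag{1}$$

This is the infinite-width limit of a network with a trainable linear layer, a frozen layer of random product units (Kar and Karnick, 2012), and a trainable output layer. We use the stopping time
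$$T=\min\{\sqrt{n/d},\ n/d^2\}\,(\ln d)^{-5}.\tag{2}$$

**Theorem 3.1.** Under Assumption 1, fix integers $L,q\ge1$. Suppose that $n\ge d^{q+1}(\ln d)^{12}$ and that $n$ is at most a fixed power of $d$. With probability tending to one, the flow (1) satisfies, for all $t\in[T/2,T]$,
$$\|f_t-f^*\|_{L^2}^2\le\big\|g-\mathbb E[g_L\mid x_{U_q}]\big\|_{L^2}^2+o(1).\tag{3}$$
If the leap of $g_L$ is at most $q$, then moreover
$$\|f_t-f^*\|_{L^2}^2\le\|g-g_L\|_{L^2}^2+C/T.\tag{4}$$

The term $\|g-g_L\|_{L^2}$ tends to zero as $L$ grows, while the sample requirement does not involve $L$. Every fixed accuracy is therefore reached with the same exponent.

### 3.2 The sequence model

Identify the Hermite product $\prod_ih_{m_i}(x_i)$ with $z^m/\sqrt{m!}$. This isometry commutes with rotations and maps $g_L(x_U)$ to some $\theta^*\in\mathcal H$. The sequence model observes
$$Z=\theta^*+n^{-1/2}\xi,$$
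where $\xi$ is standard Gaussian in $\mathcal H$. We parameterize $\theta=F\circ A$ and run (1) on the loss $\frac12\|\theta-Z\|^2$.

For $A=\operatorname{diag}(a_i)$ this reads $\theta_m=F_m\prod_ia_i^{m_i}$, a tied version of the model of Li and Lin (2024). A general $A$ also rotates the Hermite basis.

**Theorem 3.2.** Suppose $n\ge d(\ln d)^7$, and stop at $t=(\ln d)^3$. With probability tending to one,
$$\|\theta_t-\theta^*\|^2\le\big\|g_L-\mathbb E[g_L\mid x_{U_1}]\big\|_{L^2}^2+o(1).$$
In particular, $\theta_t$ is consistent for every link of leap one.

This sample size is optimal up to the logarithm, since consistency requires $n/d\to\infty$ already for linear links.

### 3.3 Discussion of the results

**Benefits of over-parameterization.** For the staircase in Example 2.1 with $L\ge r$, every fixed basis needs order $d^r$ samples. The flow needs $\tilde O(d^2)$ samples, or $\tilde O(d)$ in the sequence model. It is given a full $d\times d$ matrix and is never told $r$.

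**Learning the eigenfunctions.** Let
$$\Sigma_t=A_t^\top A_t,\qquad \Sigma_*=P_U+d^{-1}P_{U^\perp}.$$
The matrix $\Sigma_*$ defines an oracle kernel that knows $U$. Let $\hat t$ minimize the norm of the gradient over $[T/2,T]$, and put $\Gamma=\mathbb E_x[\nabla f_{\hat t}\nabla f_{\hat t}^\top]$. This is the average gradient outer product of the trained model (see Radhakrishnan et al., 2024).

**Proposition 3.3.** Under the conditions of (4), the following hold with probability tending to one.

1. For $t\in[T/2,T]$, we have $c\Sigma_*\preceq\Sigma_t\preceq C\Sigma_*$. The kernel $K(A_tx,A_tx')$ has $\binom{r+L}{L}$ eigenvalues of order one, and the others are $O(1/d)$. The leading eigenfunctions are within $O(d^{-1/2})$ in $L^2$ of polynomials in $x_U$.
2. The matrix $\Gamma$ has $r$ eigenvalues of order one, and the others are $o(1)$. Its leading eigenspace $\hat U$ satisfies $\|P_{\hat U}-P_U\|\lesssim1/T$.
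3. Let $(\hat e_j)$ be the Hermite basis in the eigenvectors of $\Gamma$. If $\sum_{\ell\geq 1}\ell^s\|g_\ell-g_{\ell-1}\|_{L^2}^2<\infty$ for some $s\ge1$, then
$$\mathcal I_n(f^*;(\hat e_j))\lesssim n^{-s/(s+r)}+T^{-2}.$$

The first term in part 3 is the classical rate for this smoothness class when $U$ is known. For $n\ge d^3$ the second term equals $d(\ln d)^{10}/n$, which is the parametric cost of estimating $U$ up to the logarithm.

**Choice of the stopping time.** The time (2) involves none of $g$, $r$, $q$ or $L$. For $n\ge d^3$ it is, up to logarithms, the reciprocal of the noise level $\sqrt{d/n}$ of one direction. This parallels the stopping rule of Li and Lin (2024).

**Comparison with previous works.**

- **General links.** Abbe et al. (2023) conjectured that online SGD on neural networks needs $\tilde\Theta(d^{\max(k-1,1)})$ samples at leap $k$. They proved an upper bound for nested sums of Hermite products, with layer-wise training and projections. Bietti et al. (2023) treat general links, but for the population loss, with $r$ known and the link fitted infinitely fast. To our knowledge, Theorem 3.1 is the first finite-sample guarantee governed by the leap that covers all links under simultaneous training.
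- **Special links and staged training.** Ben Arous et al. (2021) treat single-index models with a known link. Damian et al. (2022) and Zhang et al. (2025) use layer-wise training under non-degeneracy conditions, and Dandi et al. (2024) study finitely many large steps. Several of these results have smaller exponents than ours on the links they cover.
- **Other algorithms.** Purpose-built spectral methods need only $\tilde O(d^{\max(k/2,1)})$ samples, or fewer after transforming the labels (Damian et al., 2025). Our result concerns what gradient flow does by itself. Kernels with a learned metric have been studied through penalized minimizers (Chen et al., 2023) and coordinate reweighting (Zhu et al., 2025).

### 3.4 Proof outline

**Equation analysis.** The flow conserves $AA^\top-(\langle\partial_iF,\partial_jF\rangle)_{ij}$. This is a balancedness law of the kind in Du et al. (2018), and Min et al. (2021) used such an imbalance to prove convergence of linear networks. Here it gives $\Sigma_t\succeq I/d$, so no direction is ever lost. As a result, an available leap of size $q$ forces a gradient of order at least $d^{-q/2}$. For $q=1$, the same law bounds the escape time by $O(\ln d)$.

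**The generalization error.** We show that the trajectory has length $O(1)$, uniformly in $d$. To do so, we map near-critical points of the empirical loss to near-critical points of one fixed polynomial, and apply the inequality of Łojasiewicz (1963) to that polynomial. Bounded length keeps the irrelevant directions near their initial scale. It also gives a time at which the gradient is $O(1/T)$. At that time no leap of size at most $q$ can remain.

## 4 Conclusion and Future Work

Plain gradient flow on a kernel with a trainable metric learns both eigenvalues and eigenfunctions. For Gaussian multi-index targets, this replaces the degree by the leap in the sample exponent.

We do not obtain the optimal exponent on samples: our $k+1$ exceeds the value $\max(k-1,1)$ conjectured for SGD. Our constants depend on the link and on $L$, and the analysis is in continuous time. Extensions to non-Gaussian inputs and to standard two-layer networks remain open.

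## A Analysis of the Gradient Flow

Put $\lambda=1/d$, $\Theta=(A,F)$, $\Sigma=A^\top A$ and $\rho=\Sigma-\lambda I$. By rotation equivariance, we may let $U$ be spanned by the first $r$ coordinate vectors. The loss is nonnegative and decreases at rate $\|\dot\Theta\|^2=\|\dot A\|_{\rm HS}^2+\|\dot F\|^2$, so the flow exists for all time.

### A.1 The polynomial space

Let $\mathcal H'\subset\mathcal H$ be the polynomials of degree less than $L$, and write $F=\sum_mF_mz^m/\sqrt{m!}$. We use three standard facts.

- The map $\partial_w:\mathcal H\to\mathcal H'$ is adjoint to multiplication by $w^\top z$ and has norm at most $\sqrt L\,|w|$.
- $\|\partial_iF\|^2=\sum_mm_iF_m^2$.
- The homogeneous part of degree $\ell$ is isometric to the symmetric $\ell$-tensors, and composition with a matrix $M$ acts by $(M^\top)^{\otimes\ell}$. Hence $\|F\circ M\|\le\max(1,\|M\|)^L\|F\|$, and orthogonal matrices act isometrically.

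For a positive definite matrix $D$, set $\|\phi\|_D=\|\phi\circ D^{-1/2}\|$. Write $\|\cdot\|_*$ for $\|\cdot\|_{\Sigma_*}$. The third fact and the reproducing property give
$$D\preceq CD'\ \Rightarrow\ \|\phi\|_{D'}\lesssim\|\phi\|_D,\qquad \operatorname{tr}D\lesssim1\ \Rightarrow\ \|\phi\|_{L^2}\lesssim\|\phi\|_D.\tag{5}$$

### A.2 Conservation quantities

Let $\mathcal E_t(\phi)=P_n[(y-f_t)\phi]$ in the regression model, and $\mathcal E_t(\phi)=\langle Z-\theta_t,\phi\rangle$ in the sequence model. Both flows take the form
$$\langle\dot F,\phi\rangle=\mathcal E_t(\phi\circ A),\qquad \dot A_{ij}=\mathcal E_t\big(x_j\,(\partial_iF)\circ A\big).\tag{6}$$
Define $R_t:\mathcal H'\to\mathbb R^d$ by $(R_t\phi)_j=\mathcal E_t(x_j\,\phi\circ A)$, and consider the linear system
$$\dot a=R_t\phi,\qquad\dot\phi=R_t^*a.\tag{7}$$
For any two of its solutions, $a^\top a'-\langle\phi,\phi'\rangle$ is constant in time.

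**Lemma A.1.** For every fixed $\omega\in\mathbb R^d$, the pair $(A^\top\omega,\partial_\omega F)$ solves (7), and
$$|A^\top\omega|^2-\|\partial_\omega F\|^2=\lambda|\omega|^2.$$
Hence $\Sigma\succeq\lambda I$. With $f=F\circ A$ and $G=f\circ\Sigma^{-1/2}$, we have for every $u\in\mathbb R^d$
$$\|\partial_uG\|^2=u^\top\rho u,\qquad\|\partial_uf\|_\Sigma^2=u^\top\Sigma\rho u=\lambda u^\top\rho u+|\rho u|^2.\tag{8}$$

*Proof.* The first equation of (7) follows directly from (6). For the second, take $\psi\in\mathcal H'$ and compute
$$\langle\partial_\omega\dot F,\psi\rangle=\langle\dot F,(\omega^\top z)\psi\rangle=(A^\top\omega)^\top R_t\psi.$$
The initial values give the conserved quantity, so $A$ is invertible. Write $A=O\Sigma^{1/2}$ with $O$ orthogonal, so that $G=F\circ O$. Taking $\omega=Ou$ gives the first identity in (8). The second follows because $(\partial_uf)\circ\Sigma^{-1/2}=\partial_{\Sigma^{1/2}u}G$. ∎

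**Lemma A.2 (Bounded parameters).** Suppose $S:=\sum_{j>r}\rho_{jj}\le1$. Let $f^\flat$ be $f=F\circ A$ composed with the projection onto the $r$ leading eigenvectors of $\Sigma$. Then $\|f-f^\flat\|_\Sigma^2\le S$. If $\|f^\flat\|\le C_0$, then $\|\Sigma\|$ and $|F(0)|$ are bounded by a constant depending only on $r,L,C_0$.

*Proof.* Work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$. By (8), $\sigma_i-\lambda=\sum_mm_iG_m^2$. Ky Fan's principle gives $\sum_{i>r}(\sigma_i-\lambda)\le S$. So the monomials of $G$ that involve a variable beyond the $r$-th have total squared mass at most $S$. This is the first claim.

Clearly $|F(0)|\le C_0$. Suppose $\sigma_1\ge2(L+1)$. Then some $m$ supported on the first $r$ variables has $G_m^2\ge c_1\sigma_1$, where $c_1=c_1(r,L)>0$. Every $i$ with $m_i\ge1$ satisfies $\sigma_i\ge G_m^2$. Therefore
$$(c_1\sigma_1)^{|m|+1}\le G_m^2\prod_i\sigma_i^{m_i}\le\|f^\flat\|^2\le C_0^2.\qquad∎$$

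### A.3 Escape from saddles

**Lemma A.3.** Suppose that $\|\Sigma\|\le B$ on $[t_1,t_0]$. Let $\bar R_t$ be a $C^1$ family of operators with $\|R_t-\bar R_t\|\le\eta$ on this interval. Then
$$\|\bar R_{t_0}\|\le\frac{\ln(4B/\lambda)}{t_0-t_1}+\int_{t_1}^{t_0}\|\dot{\bar R}_t\|\,dt+\eta+\eta^2(t_0-t_1).$$

*Proof.* Write (7) as $\dot Y=JY$, where $Y=(a,\phi)$ and $J$ is self-adjoint. Define $\bar J$ from $\bar R$ in the same way. Using a top singular pair of $\bar R_{t_0}$, choose the solution with
$$|a|=\|\phi\|=1,\qquad a^\top\bar R_{t_0}\phi=-\|\bar R_{t_0}\|\qquad\text{at time }t_0.$$
Then $|a|=\|\phi\|$ at all times.

Let $\hat Y=Y/|Y|$ and $\nu=\langle\hat Y,\bar J\hat Y\rangle$. With $w=(\bar J-\nu)\hat Y$,
$$\dot\nu=\langle\hat Y,\dot{\bar J}\hat Y\rangle+2\langle w,J\hat Y\rangle\ge-\|\dot{\bar R}\|+2|w|^2-2\eta|w|\ge-\|\dot{\bar R}\|-\eta^2.$$
Since $\nu(t_0)=-\|\bar R_{t_0}\|$, on the whole interval we have
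$$\frac{d}{dt}\ln|Y|\le\nu+\eta\le-\|\bar R_{t_0}\|+\int_{t_1}^{t_0}\|\dot{\bar R}\|\,dt+\eta^2(t_0-t_1)+\eta.$$
It remains to show that $|Y(t_1)|/|Y(t_0)|=|a(t_1)|\le4B/\lambda$.

Choose a unit vector $\omega$ such that $A_{t_1}^\top\omega$ is a positive multiple of $a(t_1)$. The quantity $a^\top A^\top\omega-\langle\phi,\partial_\omega F\rangle$ is conserved. At $t_0$ it is at most $2\sqrt B$. By Lemma A.1, at $t_1$ it is at least
$$|a(t_1)|\big(|A^\top\omega|-\|\partial_\omega F\|\big)\ge\frac{\lambda|a(t_1)|}{2\sqrt B}.\qquad∎$$

## B Main Proofs

### B.1 Proof of Theorem 3.1

Set
$$\kappa=(\ln d)^{-2},\qquad\zeta=\frac{\ln d}{\sqrt n},\qquad\delta=\|\dot\Theta\|+\zeta,\qquad\Delta=y-f(x).$$
For a polynomial $\phi$, write $\phi^0=\phi(x_U,0)$ and $\bar\phi=\mathbb E[\phi\mid x_U]$. Put $\tilde f=f-\bar f$, and $s_v=v^\top\rho v$ for unit $v\perp U$. The definition (2) gives
$$T\zeta\le\sqrt\lambda\,(\ln d)^{-4},\qquad T\zeta^2d\le\lambda(\ln d)^{-3},\qquad\ln T\lesssim\ln d.\tag{9}$$
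For large $d$ we also have $T\ge(\ln d)^7$, and $T\ge d^{q/2}\ln d$ if $q\ge2$. We work on the event of Lemma C.2; the rest of the argument is deterministic.

**The good region.** Let $B>1$ be a constant to be fixed below. Let $\tau\le T$ be the largest time such that, on $[0,\tau]$,
$$\|\Sigma\|\le B,\qquad|F(0)|\le B,\qquad\sup_vs_v\le\kappa\lambda.\tag{10}$$
We will show that these inequalities are strict on $[0,\tau]$, so that $\tau=T$.

In this region, $\operatorname{tr}\Sigma\lesssim1$ and $\|F\|^2\le F(0)^2+\operatorname{tr}\rho\lesssim1$. Let $D=\Sigma_{UU}\oplus\lambda I$, where $\Sigma_{UU}$ is the leading $r\times r$ block. Since $\rho\succeq0$,
$$|u^\top\rho v|^2\le\kappa\lambda\,u^\top\Sigma u\qquad(u\in U,\ v\perp U,\ |v|=1).\tag{11}$$
Hence $\|D^{-1/2}\Sigma D^{-1/2}-I\|\le\sqrt\kappa+\kappa$. By (5), the norms $\|\cdot\|_\Sigma$ and $\|\cdot\|_D$ are equivalent, and both dominate $\|\cdot\|_*$ up to constants. In particular, $\|f\|_*\lesssim1$. By (6), $|P_n[\Delta\phi]|\le\|\dot F\|\|\phi\|_\Sigma$. Lemma C.2 then gives
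$$|\mathbb E[\Delta\phi]|\lesssim\delta\|\phi\|_D\qquad(\phi\in\mathcal H).\tag{12}$$

At a given time, choose the basis of $U$ so that $\Sigma_{UU}=\operatorname{diag}(b_i^2)$, where $b_i^2\ge\lambda$. From (8), (10) and (11),
$$\|\partial_if\|_D\lesssim b_i^2\quad(i\le r),\qquad\|\partial_vf\|_D\lesssim\sqrt{s_v},\tag{13}$$
$$\sum_{j>r}\|\partial_jf\|_D^2\lesssim\kappa\lambda+rB\kappa\lambda+d\kappa^2\lambda^2\lesssim\kappa\lambda.\tag{14}$$
Lemma C.1 and (14) give
$$\|\tilde f\|_D\lesssim\sqrt\kappa.\tag{15}$$

We now fix $B$. The loss decreases, so Lemma C.2 gives $\mathbb E\Delta^2\le\mathbb Ey^2+o(1)$. Lemma A.2 applies with $S\le\kappa$, and by (5) it gives $\|f-f^\flat\|_{L^2}=o(1)$. Thus $\|f^\flat\|_{L^2}\le2\|y\|_{L^2}+1$ for large $d$. As $f^\flat$ is a polynomial in $r$ variables, $\|f^\flat\|$ is bounded in terms of $r$, $L$ and $\mathbb Ey^2$ alone. Lemma A.2 therefore bounds $\|\Sigma\|$ and $|F(0)|$ by some $B_0$ that does not depend on $B$. We take $B=B_0+2$.

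**Near-critical values.** For $M\in\mathbb R^{r\times r}$ and a polynomial $H$ of degree at most $L$ on $\mathbb R^r$, let
$$\ell(M,H)=\tfrac12\mathbb E\big(y-H(Mx_U)\big)^2.$$
This is a polynomial in finitely many variables, and it does not depend on $d$. We evaluate it at $M=\Sigma_{UU}^{1/2}$ and $H=\bar f\circ M^{-1}$. Since $\|H\|=\|\bar f\|_D\lesssim1$, this point stays in a fixed compact set. We claim that
$$\|\nabla\ell(M,H)\|\lesssim\delta.\tag{16}$$

For the derivative in $H$, apply (12) to $\phi=\psi(Mx_U)$, for which $\|\phi\|_D=\|\psi\|$.

For the derivative in $M$, we have $\partial\ell/\partial M_{ij}=-W_{ij}/b_i$, where $W_{ij}=\mathbb E[\Delta\,x_j\partial_i\bar f]$. Multiplication by $x_j$ has norm at most $\sqrt L/b_j$ for $\|\cdot\|_D$. So (12), (13) and Lemma C.1 give
$$|W_{ij}|\lesssim\delta b_i^2/b_j.\tag{17}$$
This gives $|W_{ij}|\lesssim\delta b_i$ when $b_i\le b_j$.

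For $b_i>b_j$, use the rotation generator $\Omega=x_j\partial_i-x_i\partial_j$. We have $\mathbb E[\Omega\tilde f\mid x_U,y]=0$, and $\mathbb E[\tilde f\,\Omega\tilde f]=0$ by rotation invariance. Hence
$$W_{ij}-W_{ji}=\mathbb E[\Delta\,\Omega f].$$
By (6), $P_n[\Delta\,x_j\partial_if]=(A^\top\dot A)_{ij}$, which is at most $b_i\delta$ in absolute value. By Lemma C.2 and (13), replacing $P_n$ by $\mathbb E$ costs $O(\zeta b_i^2)$. Thus $|W_{ij}-W_{ji}|\lesssim\delta(b_i+b_j)$. Applying (17) to $W_{ji}$ gives $|W_{ij}|\lesssim\delta b_i$ again. This proves (16).

The Łojasiewicz inequality states that, near any point $p$, a real-analytic function satisfies $|\ell-\ell(p)|\le C\|\nabla\ell\|^{1+\alpha}$ for some $C,\alpha>0$. Cover our compact set by finitely many such neighborhoods. We obtain a fixed finite set $\mathcal C\subset\mathbb R$ and a fixed $\alpha>0$ with $\operatorname{dist}(\ell,\mathcal C)\lesssim\delta^{1+\alpha}$.

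By (12) and (15),
$$\|\tilde f\|_{L^2}^2=-\mathbb E[\Delta\tilde f]\lesssim\sqrt\kappa\,\delta.\tag{18}$$
Since $\mathcal L_n=\ell+\frac12\|\tilde f\|_{L^2}^2+O(\zeta)$, we conclude that
$$\operatorname{dist}(\mathcal L_n,\mathcal C)\lesssim\delta^{1+\alpha}+\sqrt\kappa\,\delta+\zeta.\tag{19}$$

**The length of the trajectory.** For dyadic $\gamma\in[1/T,1]$, let $I_\gamma$ be the set of times in $[0,\tau]$ with $\gamma\le\|\dot\Theta\|<2\gamma$. By (9), $\zeta\le\sqrt\kappa\,\gamma$. The loss is monotone in time, so (19) implies
$$\gamma\int_{I_\gamma}\|\dot\Theta\|\,dt\le\int_{I_\gamma}|\dot{\mathcal L}_n|\,dt=\operatorname{Leb}\big(\mathcal L_n(I_\gamma)\big)\lesssim\gamma^{1+\alpha}+\sqrt\kappa\,\gamma.$$
Divide by $\gamma$ and sum over the $O(\ln d)$ dyadic values. The total is $O(1)$. Times with $\|\dot\Theta\|\ge1$ contribute length at most $\mathcal L_n(\Theta_0)\lesssim1$. Times with $\|\dot\Theta\|\le2/T$ contribute at most $2$. Since $T\zeta\le1$,
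$$\int_0^\tau\delta\,dt\lesssim1.\tag{20}$$

**The irrelevant directions.** Fix a unit vector $v\perp U$ and let $\phi=\partial_vf$. By (6), $\frac12\dot s_v=P_n[\Delta\,x_v\phi]$. Gaussian integration by parts gives
$$\mathbb E[\Delta\,x_v\phi]=-\|\phi\|_{L^2}^2+\mathbb E[\Delta\,\partial_v^2f].$$

To bound the last term, write $w=\Sigma^{1/2}v=\sqrt\lambda\,v+w'$. Since $(\Sigma^{1/2}-\sqrt\lambda I)^2\preceq\rho$, we have $|w'|^2\le s_v\le\lambda$. Use $\partial_w^2=\partial_{w'}^2+\sqrt\lambda\,\partial_{w+w'}\partial_v$ and (8) to get
$$\|\partial_v^2f\|_\Sigma=\|\partial_w^2G\|\lesssim s_v+\lambda\sqrt{s_v}\lesssim s_v+\lambda^2.$$
So $|\mathbb E[\Delta\,\partial_v^2f]|\lesssim\delta(s_v+\lambda^2)$ by (12).

To bound the sampling error, split $\phi=\phi^0+(\phi-\phi^0)$. Norms on polynomials in $x_U$ are equivalent, so Lemma C.1 and (13) give
$$\|x_v\phi^0\|_*=\sqrt d\,\|\phi^0\|_*\lesssim\sqrt d\,\|\phi^0\|_{L^2}\lesssim\sqrt d\,\|\phi\|_{L^2}+\sqrt{s_v}.$$
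Apply (21) to $x_v\phi^0$ and (22) to $\phi-\phi^0$. This yields
$$|(P_n-\mathbb E)[\Delta\,x_v\phi]|\lesssim\zeta\sqrt d\,\|\phi\|_{L^2}+\zeta\sqrt{s_v}.$$
By Young's inequality, the first term is absorbed by $-\|\phi\|_{L^2}^2$ at a cost of $C\zeta^2d$. Therefore
$$\dot s_v\le C\delta(s_v+\lambda^2)+C\zeta^2d+C\zeta\sqrt{\kappa\lambda}.$$
Gronwall's inequality, (20) and (9) give
$$s_v\lesssim\lambda^2+T\zeta^2d+T\zeta\sqrt{\kappa\lambda}=o(\kappa\lambda).$$
Hence (10) is strict, and $\tau=T$.

**A nearly stationary time.** Split $[0,T/2]$ into $N=\lceil\ln d\rceil$ equal intervals. By (20), one of them has $\int\delta\,dt\lesssim1/N$. Let $t_1$ be its left endpoint, and choose $t_0$ in its second half with $\delta(t_0)\lesssim1/T$.

Let $\bar R\psi=\mathbb E[\Delta\,\psi(Ax)\,x]$. For unit $u\in\mathbb R^d$ we have $\|x_u\,\psi\circ A\|_*\lesssim\sqrt d\,\|\psi\|$. So (21) and (9) give $\|R-\bar R\|\lesssim\zeta\sqrt d\le1/T$.

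We also have $\|\dot{\bar R}\|\lesssim\|\dot\Theta\|$. To see this, differentiate $u^\top\bar R\psi$ under the expectation and apply Hölder's inequality. The moments of $|Ax|$ are bounded, and
$$|\psi(z)|+|\nabla\psi(z)|\lesssim\|\psi\|(1+|z|)^L,\qquad\mathbb E|\dot Ax|^2=\|\dot A\|_{\rm HS}^2.$$
Lemma A.3 now gives $\|\bar R_{t_0}\|=o(1)$.

**The generalization error.** Take any sequence of samples in our event, with $d\to\infty$. Along a subsequence, $(M,H)$ at time $t_0$ converges to some $(M_\infty,H_\infty)$. Then $\bar f$ converges to a polynomial $f_\infty$ that depends only on $V=\operatorname{range}M_\infty$.

Fix polynomials $\psi,p$ on $\mathbb R^r$ with $\deg p\le q$ and $\deg\psi+\deg p\le L$. Put $\phi=\psi(Mx_U)p(x_U)$. We claim that
$$\mathbb E[(g_L-\bar f)\phi]=\mathbb E[\Delta\phi]\to0.$$
If $q\ge2$, this follows from (12), since $\|\phi\|_D\lesssim d^{q/2}=o(T)$. If $q=1$, it follows from (12) for constant $p$ and from $\|\bar R_{t_0}\|\to0$ for linear $p$.

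Thus $g_L-f_\infty$ is orthogonal to all Hermite products of degree at most $q$ in $V^\perp$. Equivalently,
$$f_\infty=\mathbb E[g_L\mid x_V],\qquad\mathcal P_{V,q}g_L=0.$$

These identities force $U_q\subset V$. Indeed, suppose $V_j\subset V$, and use a basis adapted to both subspaces. Each term of $\mathcal P_{V_j,q}g_L$ has degree at most $q$ in $V^\perp$. Since $\mathcal P_{V,q}g_L=0$, that degree is zero, and so $V_{j+1}\subset V$.

Every sequence has such a subsequence. Together with (18), this proves (3) at time $t_0$. For $t\in[t_0,T]$, monotonicity of the loss and Lemma C.2 give
$$\|f_t-f^*\|_{L^2}^2\le\|f_{t_0}-f^*\|_{L^2}^2+C\zeta.$$
So (3) holds on $[t_0,T]$.

Now suppose the leap is at most $q$. Then $\bar f_t\to g_L$ uniformly on $[t_0,T]$, and $g_L$ depends on every direction of $U$. For unit $u\in U$, (5) and (8) give
$$c\le\|\partial_u\bar f_t\|_{L^2}^2\le\|\partial_uf_t\|_{L^2}^2\lesssim u^\top\Sigma_tu.$$
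Hence $\Sigma_{UU}\succeq cI$ on $[t_0,T]$. Apply (12) at $t_0$ with $\phi=g_L-\bar f$ to get $\|g_L-\bar f\|_{L^2}\lesssim1/T$. With (18) and $\zeta\le1/T$, this proves (4). ∎

### B.2 Proof of Theorem 3.2

Put $\epsilon=\sqrt{d/n}$ and $T=(\ln d)^3$. Represent the degree-$\ell$ part of $\xi$ by the symmetrization of a tensor $\Xi_\ell$ with independent standard normal entries. By a net argument, with probability tending to one,
$$|\langle\Xi_\ell,u_1\otimes\dots\otimes u_\ell\rangle|\lesssim\sqrt d$$
for all unit vectors $u_i$ and all $\ell\le L$. Summing squares over rows gives, for any matrices $M_i$,
$$n^{-1/2}\|(M_1\otimes\dots\otimes M_\ell)\Xi_\ell\|_{\rm HS}\lesssim\epsilon\prod_i\|M_i\|_{\rm HS}.$$
This bounds every noise term below by $O(\epsilon)$.

Consider the region where $\|\Sigma\|\le B$, $|F(0)|\le B$ and $S=\sum_{j>r}\rho_{jj}\le1$. There $\|A\|_{\rm HS}$ and $\|F\|$ are bounded. Since $\partial_j\theta^*=0$ for $j>r$, (6) gives
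$$\tfrac12\dot S=\Big\langle Z-\theta,\sum_{j>r}z_j\partial_j\theta\Big\rangle\le-\sum_{j>r}\|\partial_j\theta\|^2+C\epsilon.$$
So $S\lesssim T\epsilon=o(1)$.

Up to an additive constant, the loss equals $\frac12\|\theta-\theta^*\|^2+O(\epsilon)$. Hence $\|\theta\|\le2\|\theta^*\|+o(1)$ and $\int\|\dot\Theta\|^2dt\lesssim1$. As before, Lemma A.2 lets us choose $B$ so that the flow stays in the region up to time $T$. In this region $\|\dot R\|\lesssim\|\dot\Theta\|$.

Split $[0,T]$ into $N=\lceil(\ln d)^{7/4}\rceil$ equal intervals. By Cauchy–Schwarz, the trajectory has length $O(\sqrt T/N)=o(1)$ on one of them. Choose $t_0$ in its second half with $\|\dot\Theta\|=o(1)$. Since $T/N\gg\ln d$, Lemma A.3 with $\bar R=R$ gives $\|R_{t_0}\|=o(1)$.

By (5) and (8), $\|\partial_u\theta\|^2\lesssim u^\top\rho u$ for every $u$. Pass to a subsequence along which, at time $t_0$, $\Sigma_{UU}\to\Sigma_\infty$ and $\theta(z_U,0)\to\theta_\infty$. Then $\|\theta-\theta_\infty\|\to0$, and $\theta_\infty$ depends only on $V=\operatorname{range}\Sigma_\infty$.

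For a fixed polynomial $\psi$ on $U$, the function $\phi(z)=\psi(P_UA^\top z)$ has bounded norm. Since $\|P_U\Sigma P_{U^\perp}\|^2\le BS\to0$, we have $\phi\circ A\to\psi(\Sigma_\infty z_U)$ in $\mathcal H$. Now test $\dot F$ and $R_{t_0}$ against $\phi$. It follows that $\theta^*-\theta_\infty$ is orthogonal to all monomials on $U$ of degree at most one in $V^\perp$.

As in the last step of Section B.1, $\theta_\infty$ therefore corresponds to $\mathbb E[g_L\mid x_V]$, and $U_1\subset V$. Monotonicity of the loss carries the bound from $t_0$ to $T$. ∎

### B.3 Proof of Proposition 3.3

**Part 1.** We have shown that $\Sigma$ is comparable to $D$ and that $cI\preceq\Sigma_{UU}\preceq BI$. Hence $c\Sigma_*\preceq\Sigma\preceq C\Sigma_*$.

Let $\mathcal H_U\subset\mathcal H$ be the polynomials in $x_U$. On $\mathcal H_U$, the RKHS norm $\|\cdot\|_\Sigma$ is equivalent to the $L^2$ norm. By Lemma C.1, every $\phi\in\mathcal H$ is within $C\sqrt\lambda\,\|\phi\|_\Sigma$ of $\mathcal H_U$ in $L^2$. The min–max principle now gives the claims about eigenvalues. A leading normalized eigenfunction has bounded RKHS norm, so it is within $C\sqrt\lambda$ of $\mathcal H_U$.

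**Part 2.** The end of Section B.1 gives $cI\preceq\Gamma_{UU}\preceq CI$. By (14), the block of $\Gamma$ on $U^\perp$ is $o(1)$. By (20), $\delta(\hat t)\lesssim1/T$.

For unit vectors $u\in U$ and $v\perp U$, integration by parts gives
$$u^\top\Gamma v=\mathbb E[\Delta\,\partial_v\partial_uf]-\mathbb E[\Delta\,x_v\partial_uf].$$
The first term is $O(\delta)$ by (12). The second equals $(Au)^\top\dot Av+O(\zeta\sqrt d)$ by (6) and (21). So the off-diagonal block of $\Gamma$ has norm $O(1/T)$. The Davis–Kahan theorem gives the claim.

**Part 3.** Consider the basis elements that involve a direction outside $\hat U$. By the Gaussian Poincaré inequality, the squared coefficients of $f^*$ on them sum to at most
$$\mathbb E|P_{\hat U^\perp}\nabla f^*|^2\lesssim T^{-2}.$$
Among the other elements, those of degree at most $m$ contribute $O(m^r/n)$ to the ideal risk. Those of higher degree contribute $O(m^{-s})$. Take $m=\lceil n^{1/(s+r)}\rceil$. ∎

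### B.4 Proof of Proposition 2.1

Let $\mathcal J=\{j:\langle f^*,e_j\rangle^2>1/n\}$, and let $\Pi$ project onto the span of these $e_j$. Then $|\mathcal J|\le n\|g\|_{L^2}^2$ and $\mathcal I_n\ge\|f^*-\Pi f^*\|_{L^2}^2$. With $f^>=(g-g_p)(x_U)$,
$$\langle f^*-\Pi f^*,f^>\rangle\ge\|f^>\|_{L^2}^2-\|g\|_{L^2}\|\Pi f^>\|_{L^2}.$$
It suffices to prove that $\|\Pi f^>\|_{L^2}\to0$ in probability. By truncation and polarization, we may replace $f^>$ by $h_\ell(u^\top x)$, where $\ell>p$ is fixed and $u$ is uniform on the sphere.

Identify this function isometrically with the tensor $u^{\otimes\ell}$, and write $u=\xi/|\xi|$ with $\xi\sim N(0,I_d)$. Let $W$ be $d^{-\ell/2}\xi^{\otimes\ell}$ with all entries that have a repeated index set to zero. Then $\|W-u^{\otimes\ell}\|\to0$ in probability, and $\mathbb E\|W\|^2\le1$.

Each $\langle W,e_j\rangle$ is a Gaussian polynomial of degree $\ell$ with second moment at most $\ell!\,d^{-\ell}$. By Cauchy–Schwarz and hypercontractivity,
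$$\mathbb E\|\Pi W\|^4\le n\|g\|_{L^2}^2\sum_j9^\ell\big(\mathbb E\langle W,e_j\rangle^2\big)^2\lesssim nd^{-\ell}\to0.\qquad∎$$

## C Auxiliary Results

**Lemma C.1.** Let $D=D_U\oplus\lambda I$ with $D_U$ positive definite. For $\phi\in\mathcal H$, the decomposition $\phi=\phi^0+(\phi-\phi^0)$ is orthogonal for $\|\cdot\|_D$, and
$$\|\phi-\phi^0\|_D^2\le\lambda^{-1}\sum_{j>r}\|\partial_j\phi\|_D^2\le L\|\phi-\phi^0\|_D^2.$$
Moreover,
$$\|\bar\phi-\phi^0\|_D\lesssim\sqrt\lambda\,\|\phi-\phi^0\|_D,\qquad\|\phi-\phi^0\|_{L^2}\lesssim\sqrt\lambda\,\|\phi-\phi^0\|_*.$$

*Proof.* The orthogonality and the first display follow by expanding $\Phi=\phi\circ D^{-1/2}$ in monomials. For the rest, we may assume $\phi^0=0$.

The operator $Q=\sum_{j>r}\partial_j^2$ has norm at most $L\sqrt d$ on $\mathcal H$, by Cauchy–Schwarz. Also $\bar\phi\circ D^{-1/2}=(e^{\lambda Q/2}\Phi)^0$. Since $\lambda\sqrt d=\sqrt\lambda$, this gives the bound on $\bar\phi$. Finally, the Gaussian Poincaré inequality and (5) give
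$$\|\phi-\bar\phi\|_{L^2}^2\le\sum_{j>r}\|\partial_j\phi\|_{L^2}^2\lesssim\lambda\|\phi\|_*^2.$$
Adding $\|\bar\phi\|_{L^2}\lesssim\|\bar\phi\|_*\lesssim\sqrt\lambda\,\|\phi\|_*$ completes the proof. ∎

**Lemma C.2.** Let $n\ge d^2(\ln d)^{12}$ and $\zeta=(\ln d)/\sqrt n$. With probability tending to one, the following hold for all $f,\phi\in\mathcal H$ and all unit $v\perp U$, with $\Delta=y-f$:
$$|(P_n-\mathbb E)\Delta^2|\le\zeta(1+\|f\|_*)^2,\qquad|(P_n-\mathbb E)[\Delta\phi]|\le\zeta(1+\|f\|_*)\|\phi\|_*,\tag{21}$$
$$|(P_n-\mathbb E)[\Delta\,x_v(\phi-\phi^0)]|\le\zeta(1+\|f\|_*)\|\phi\|_*.\tag{22}$$

*Proof.* Let $\Psi=K(\Sigma_*^{1/2}x,\cdot)\in\mathcal H$ and $\Upsilon=(y,\Psi)$. Then $\phi(x)$ is a linear functional of $\Psi$ of norm $\|\phi\|_*$. Likewise, $\Delta$ is a linear functional of $\Upsilon$ of norm at most $1+\|f\|_*$. All moments of $\|\Psi\|$ are bounded, because $\operatorname{tr}\Sigma_*\le r+1$. Hence
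$$\mathbb E\|(P_n-\mathbb E)\,\Upsilon\otimes\Upsilon\|_{\rm HS}^2\lesssim1/n,$$
and Markov's inequality gives (21).

For (22), let $\Psi_1$ be the projection of $\Psi$ onto the monomials that involve a variable outside $U$. Consider the random matrix $X=x_\perp(\Upsilon\otimes\Psi_1)^\top$. By Hölder's inequality, $\|\mathbb EXX^\top\|\lesssim1$ and $\mathbb E\|X\|^4\lesssim d^2$.

By Lemma C.1 and hypercontractivity, every unit linear functional of $\Psi_1$ has $L^4$ norm $O(\sqrt\lambda)$. So for any matrix $N$ with $\|N\|_{\rm HS}=1$,
$$\mathbb E\big[|x_\perp|^2(\Upsilon^\top N\Psi_1)^2\big]\le\mathbb E\big[|x_\perp|^2|\Upsilon|^2|N\Psi_1|^2\big]\lesssim d\lambda=1.$$
That is, $\|\mathbb EX^\top X\|\lesssim1$.

We now use the following bound of Tropp (2016). If $Y=\sum_iY_i$ is a sum of independent centered $d_1\times d_2$ matrices and $\Lambda=1+\ln(d_1+d_2)$, then
$$\mathbb E\|Y\|^2\lesssim\Lambda\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\}+\Lambda^2\,\mathbb E\max_i\|Y_i\|^2.$$
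Take $Y_i=X_i-\mathbb EX$. Then $\Lambda\lesssim\ln d$ and $\mathbb E\max_i\|Y_i\|^2\lesssim d\sqrt n$. Therefore
$$\mathbb E\|(P_n-\mathbb E)X\|^2\lesssim\frac{\ln d}{n}+\frac{d(\ln d)^2}{n^{3/2}}=o(\zeta^2).$$
Markov's inequality gives (22). ∎
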